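# Parisi landscapes with a size-independent covariance: obstructions and examples in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale logarithmic landscape of Fyodorov and Bouchaud reproduces Derrida's Generalized Random Energy Model (GREM), but its covariance changes with the sample size. We ask what survives when one fixed Gaussian field with stationary increments is observed in growing boxes, in a fixed dimension $N$. If the field is isotropic and $N\ge2$, a finite limiting free energy can only be that of the Random Energy Model. If its structure function is non-decreasing in the modulus of each coordinate, the finite limiting free energies are exactly those of the GREMs obeying $N$ explicit inequalities. These inequalities say that an integer always lies between the entropy $\mathcal S$ and $\mathcal S+\mathcal C/2$, where $\mathcal C$ is the heat capacity. The class contains an explicit planar field with full replica symmetry breaking. Without monotonicity, every GREM with bounded freezing temperatures is realized by a fixed field on the line, together with its overlap distribution.

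PACS numbers 64.60.De, 64.60.al

## 1. Introduction

Derrida's Random Energy Model (REM) and its hierarchical extension, the GREM [1], are the simplest solvable landscapes with valleys nested inside valleys. Carpentier and Le Doussal [2] argued that a particle in a logarithmically correlated potential has the thermodynamics of the REM. Arguin and Zindy [3] proved this, with one-step replica symmetry breaking, for a model on the circle. Fyodorov and Bouchaud [4] superposed logarithmic potentials with different cutoffs and obtained any number of hierarchical levels. Their calculation is for $N\to\infty$, and they conjectured the same behaviour in every dimension. Rigorous results on related models are due to Klimovsky [5] in high dimension, and to Arguin and Zindy [3] and Ouimet [6] in dimensions one and two. A replica treatment is given in [7].

In the multiscale models of [3,4,6,7] the covariance depends on the size $R$ of the sample. In [4], for instance, the cutoffs are powers $R^\nu$. The thermodynamic limit thus runs through a sequence of different landscapes. In this paper we determine how far the construction can be improved by removing that dependence. We fix one Gaussian field with stationary increments and let only the box grow.

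The answer has three parts.

- For isotropic fields in dimension $N\ge2$, the dependence cannot be removed. A finite limiting free energy is necessarily that of the REM (Theorem 1).
- For fields whose structure function is monotone in each coordinate, we find all finite limiting free energies. They form an explicit family of GREMs depending on $N$ (Theorem 2). Continuous replica symmetry breaking occurs from $N=2$ on (Theorem 3).
- Without monotonicity, every GREM with bounded freezing temperatures occurs already for $N=1$ (Theorem 4).

We know of no earlier size-independent Gaussian landscape in finite dimension that has been shown to have more than one step of replica symmetry breaking.

The restriction in the monotone class has a direct physical meaning. In units of $\ln R$, the zero-temperature entropy is an integer. Unless the free energy is trivial, the lowest transition occurs at a positive temperature, with a heat capacity jump of at least $2$. This excludes, in that class, the anomalous multifractal exponents found in [4].

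The closest precedent for our method is the theorem of Bolthausen and Kistler [8] that a non-hierarchical GREM has the free energy of a hierarchical one. Our Proposition below is a Euclidean version of it, proved by Gaussian comparison and by the balancing argument underlying Fujishige's optimal base [9]. Overlaps are extracted by the perturbation method of Bovier and Kurkova [10], as in [3].

Section 2 sets up the problem and treats isotropic fields. Section 3 contains the classification, the examples and the consequences for multifractality. Section 4 discusses what remains open. The longer proofs are in three appendices.

## 2. Thermodynamics of a particle in a fixed potential

### 2.1 General discussion

A *landscape* is a centred Gaussian field $V$ on $\mathbb R^N$ with stationary increments and continuous structure function
$$\gamma(x)=\tfrac12\,\mathbb E\,(V(x)-V(0))^2 ,$$
which does not depend on $R$. It is *monotone* if $\gamma(x)\le\gamma(x')$ whenever $|x_i|\le|x_i'|$ for all $i$.

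We use a lattice cutoff. With $\beta=1/T$ and $\Lambda_R=\{0,\dots,R-1\}^N$, put
$$Z_R=\sum_{x\in\Lambda_R}e^{-\beta V(x)},\qquad p_R(\beta)=\frac{\mathbb E\ln Z_R}{\ln R}.$$
We call $p_R$ the free energy, omitting the factor $-T$. Brackets $\langle\cdot\rangle$ denote the Gibbs average over independent particles $x,x'$ in the same potential. Since $Z_R$ increases with $R$, convergence of $p_R$ can be checked along any increasing sequence with $\ln R_{j+1}/\ln R_j\to1$. The letter $C$ denotes constants that may change from line to line.

A *profile* is a bounded, non-decreasing, right-continuous function $\sigma:[0,N)\to[0,\infty)$. It lists the freezing temperatures of the degrees of freedom. The associated GREM free energy is
$$p_\sigma(\beta)=\int_0^N\psi(\beta\sigma(s))\,ds,\qquad 
\psi(u)=\min_{0<m\le1}\Big(\frac1m+mu^2\Big)=\begin{cases}1+u^2,&u\le1,\\ 2u,&u\ge1.\end{cases}\tag{1}$$
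Its variance function and Parisi function are
$$\Phi(s)=\int_0^s\sigma^2,\qquad X(s)=\min\{1,\,T/\sigma(s)\}.$$
Up to an additive constant, the scaling function of [4] is $y\mapsto\Phi(Ny)/N$. The REM corresponds to constant $\sigma$. The *Parisi separation* is the random variable $\mathsf s\in[0,N]$ with $\mathbb P(\mathsf s>s)=X(s)$ for $0\le s<N$.

Direct integration gives $\psi(\beta\sqrt v)=1+\frac\beta2\int_{T^2}^\infty\min(v,\lambda)\lambda^{-3/2}d\lambda$. Hence
$$p_\sigma=\mathcal P[g]:=N+\frac\beta2\int_{T^2}^\infty g(\lambda)\,\lambda^{-3/2}\,d\lambda,\qquad g(\lambda)=\int_0^N\min(\sigma^2(s),\lambda)\,ds.\tag{2}$$

We use two classical facts.

- For $e^S$ independent centred Gaussian energies of variance $2vS$, one has $S^{-1}\mathbb E\ln Z\to\psi(\beta\sqrt v)$ as $S\to\infty$ [1,11]. The convergence is uniform for bounded $v$, by monotonicity in $v$.
- Structure functions are stable under sums, and under composition with Bernstein functions vanishing at $0$ [12]. Examples are $\ln(1+z)$, $1-e^{-wz}$ for $w>0$, and $(1+z)^a-1$ for $0\le a\le1$.

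The next two lemmas are standard; for the first, see [13]. They concern centred Gaussian fields $U$ on a finite set, with $\gamma_U(x,x')=\frac12\mathbb E(U(x)-U(x'))^2$.

**Lemma 1.** *If $\gamma_U\le\gamma_{U'}+\delta$, then $\mathbb E\ln Z_U\le\mathbb E\ln Z_{U'}+\beta^2\delta/2$.*

*Proof.* Take $U,U'$ independent. By Gaussian integration by parts, the derivative of $\mathbb E\ln Z$ along $\sqrt t\,U+\sqrt{1-t}\,U'$ is $\frac{\beta^2}{2}\mathbb E\langle\gamma_U-\gamma_{U'}\rangle$. ∎

**Lemma 2.** *Consider nested partitions of levels $0,\dots,L$, running from singletons to the whole set. Suppose that each cell of level $l$ has $e^{S_l}$ points and that $\gamma_U\le2D_l$ on it, where $0=D_0\le\dots\le D_L$. Then for $1\ge m_1\ge\dots\ge m_L>0$,*
$$\mathbb E\ln Z_U\le\sum_{l=1}^L\Big[\frac{S_l-S_{l-1}}{m_l}+\beta^2m_l(D_l-D_{l-1})\Big].$$

*Proof.* Attach an independent Gaussian of variance $2(D_l-D_{l-1})$ to each cell of level $l-1$. Sum these over the cells containing a given point. The resulting field has structure function at least $\gamma_U$, so by Lemma 1 it suffices to treat this field.

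Let $Z_l$ be the partition function of a cell of level $l$, using only the variables attached to its sub-cells. Subadditivity of $z^{m_l}$ gives
$$\mathbb EZ_l^{m_l}\le e^{S_l-S_{l-1}+\beta^2m_l^2(D_l-D_{l-1})}\,\mathbb EZ_{l-1}^{m_l}.$$
Since $m^{-1}\ln\mathbb EZ^m$ increases with $m$ and dominates $\mathbb E\ln Z$, the claim follows by iteration. ∎

For a monotone landscape and $y\in\{0,1,\dots\}^N$, write $|y|=\sum_i y_i$ and
$$\Gamma(y)=\frac{\gamma(2^{y_1}-1,\dots,2^{y_N}-1)}{2\ln2},\qquad 
g_n(\lambda)=\frac1n\min_{y\in\{0,\dots,n\}^N}\big[\Gamma(y)+\lambda(Nn-|y|)\big].\tag{3}$$

**Proposition.** *If $V$ is monotone and $\gamma(x)\le C\ln(2+|x|)$, then $p_{2^n}(\beta)-\mathcal P[g_n](\beta)\to0$ for every $\beta>0$.*

The proof is in Appendix A. As an example, $\gamma=\ell\ln(1+|x|^2)$ gives $\Gamma(y)=\ell\max_iy_i+O(1)$ and $g_n\to\min(\ell,N\lambda)$. This is the REM with $\sigma^2=\ell/N$.

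### 2.2 Isotropic potentials

**Theorem 1.** *Let $N\ge2$, let $\gamma(x)=\gamma_0(|x|)$, and put $\ell=\liminf_{r\to\infty}\gamma_0(r)/(2\ln r)\in[0,\infty]$. Then*
$$\liminf_{R\to\infty}p_R(\beta)=N\psi\big(\beta\sqrt{\ell/N}\big).$$
*In particular, a finite limiting free energy is that of the REM. No monotonicity is assumed.*

*Proof.* For $0<\ell'<\ell$ we have $\gamma\ge\ell'\ln(1+|x|^2)-C$. Lemma 1 and the example above give the lower bound. For $\ell=0$, compare with the zero field.

For the upper bound, assume $\ell<\infty$ and use the spectral representation [14]
$$\gamma_0(r)=Ar^2+\int_{(0,\infty)}(1-\Omega(kr))\,\eta(dk).$$
Here $A\ge0$, $\eta$ is a positive measure, and $\Omega(t)$ is the average of $\cos(t\omega_1)$ over the unit sphere. Since $N\ge2$, we have $\Omega(t)\to0$ at infinity, and $c\min(1,t^2)\le1-\Omega(t)\le t^2/2$ for some $c>0$.

Fix $\varepsilon\in(0,1)$. Choose $r_n\to\infty$ with $\gamma_0(r_n)\le(2\ell+\varepsilon)\ln r_n$; this forces $A=0$. Choose $B$ with $\Omega\le\varepsilon$ on $[B,\infty)$, and split the field at the wavenumber $B/r_n$.

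The low-frequency part has structure function at most $C_B(|x|/r_n)^2\gamma_0(r_n)$. This tends to $0$ uniformly on the box of size $R_n=\lfloor r_n/\ln r_n\rfloor$. By Lemma 1 we may discard that part.

The high-frequency part can be taken stationary, with variance $\eta[B/r_n,\infty)\le\gamma_0(r_n)/(1-\varepsilon)$. For $0<m\le1$, the bound $\mathbb E\ln Z\le m^{-1}\ln\sum_x\mathbb Ee^{-m\beta V(x)}$ then gives
$$\limsup_n p_{R_n}\le \frac Nm+m\beta^2\,\frac{\ell+\varepsilon/2}{1-\varepsilon}.$$
Let $\varepsilon\to0$ and optimize over $m$. ∎

Thus no choice of isotropic correlations in $N\ge2$ can replace the size-dependent cutoffs of [4].

## 3. Anisotropic logarithmic potentials

### 3.1 Motivation and definition of the model

The structure function of [4] is a mixture of terms of the form $\ln(R^{2\nu}+|x|^2)$. Our idea is to let one coordinate play the part of $R$. If two particles are a distance of order $R$ apart in the first direction, then $\ln[(1+x_1^2)^\nu+x_2^2]$ acts in the second direction as a logarithmic potential with cutoff $R^\nu$. Yet $R$ does not appear in it.

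More generally, let $\mu$ be a finite measure on $\{a\in[0,1]^N:\max_ia_i=1\}$ and set
$$\gamma_\mu(x)=\int\ln\Big(1+\sum_{i=1}^N\big[(1+x_i^2)^{a_i}-1\big]\Big)\,\mu(da).\tag{4}$$
This is a smooth monotone structure function. Put $Y_i(x)=\ln(1+|x_i|)/\ln R$ and $M_a(y)=\max_ia_iy_i$. Then, uniformly in $x$,
$$\gamma_\mu(x)=2\varphi(Y(x))\ln R+O(1),\qquad\varphi(y)=\int M_a(y)\,\mu(da).\tag{5}$$
Mixtures of maxima of this form are familiar from multivariate extreme value theory.

The device has a cost, because the coordinate that supplies the cutoff also contributes to the thermodynamics. Our main theorem quantifies this cost and shows that no monotone landscape does better.

**Theorem 2.** *Fix $N\ge1$.*

*(a) Suppose that a monotone landscape satisfies $p_R(\beta)\to p(\beta)<\infty$ for all $\beta>0$. Then $p=p_\sigma$ for a profile satisfying*
$$\sigma^2(k^-)\le\int_0^k\sigma^2(s)\,ds,\qquad k=1,\dots,N.\tag{6}$$

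*(b) Conversely, for every profile satisfying (6), the landscape (4) with the measure $\mu$ of Section 3.3 has $p_R\to p_\sigma$.*

For $N=1$, condition (6) leaves only the REM. For $N=2$, it requires $\sigma$ to be constant on $[0,1)$ and $\sigma^2(2^-)\le\Phi(2)$. It therefore allows any number of levels, or a continuum of them.

A GREM free energy does not by itself establish a hierarchy, since a sum of independent REMs has one too. The next theorem describes the Gibbs measure. Let $\hat y(s)$, $0\le s\le N$, be the path in $[0,1]^N$ that raises the coordinates one after another:
$$\hat y_k(s)=\min\{1,(s-k+1)_+\}.$$

**Theorem 3.** *In Theorem 2(b), assume $\sigma(0)>0$. Assume also, for each $k\ge2$, that (6) is strict and that $\sigma$ is not constant on $(k-1,k)$. Then at every temperature, under $\mathbb E\langle\cdot\rangle$,*
$$Y(x-x')\to\hat y(\mathsf s)\qquad\text{and}\qquad \frac{\gamma(x-x')}{2\ln R}\to\Phi(\mathsf s)\qquad\text{in law}.$$
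*For three particles, the separations $\gamma/(2\ln R)$ are asymptotically ultrametric.*

The proof is in Appendix B. The simplest example has $N=2$ and $\sigma^2(s)=\max(1,s)$, for which
$$\gamma(x)=\tfrac12\ln(1+x_1^2)+\ln(1+x_2^2)+\int_0^1\ln\big[(1+x_1^2)^\nu+x_2^2\big]\,d\nu .\tag{7}$$
For this fixed planar field,
$$\mathbb E\big\langle\mathbf 1\{|x_2-x_2'|>R^\nu\}\big\rangle\to\min\Big\{1,\frac{T}{\sqrt{1+\nu}}\Big\},\qquad0<\nu<1 .$$
Replica symmetry is therefore broken continuously for all $T<\sqrt2$. Step profiles satisfying the hypotheses of Theorem 3 give planar fields with $K$ steps, for every $K\ge2$.

### 3.2 The obstruction

*Proof of Theorem 2(a).* We first check the growth condition of the Proposition. Let $e_i$ be a coordinate vector. The $r$ points $jre_i$, $0\le j<r$, lie in $\Lambda_{r^2}$, and $\gamma\ge\gamma(re_i)$ between any two of them. Lemma 1 and the size of the maximum of independent Gaussians give
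$$\mathbb E\ln Z_{r^2}\ge c\beta\sqrt{\gamma(re_i)\ln r}.$$
Hence $\gamma(re_i)\le C\ln r$ for $r\ge2$. Since $\sqrt\gamma$ is subadditive, $\gamma(x)\le C\ln(2+|x|)$.

The functions $g_n$ vanish at $0$. They are concave, non-decreasing, $N$-Lipschitz and uniformly bounded. By the Proposition, every subsequential limit $g$ satisfies $\mathcal P[g]=p$. Differentiating $T(p-N)$ in $T$ recovers $g$, so the whole sequence converges.

Define a non-decreasing, right-continuous $\sigma$ by $|\{s:\sigma^2(s)>\lambda\}|=g'(\lambda^+)$. Then $g$ has the form (2), $\int\sigma^2<\infty$, and $p=p_\sigma$. It remains to prove (6), whose case $k=N$ also shows that $\sigma$ is bounded.

Put
$$H_n(\lambda)=\max_{y\in\{0,\dots,n\}^N}\big[\lambda|y|-\Gamma(y)\big],\qquad h(\lambda)=\lim_n\frac{H_n(\lambda)}n=\int_0^N(\lambda-\sigma^2)_+\,ds .$$
Fix $\lambda>0$ at which $h$ is differentiable, and let $y^n$ be a maximizer. Then $|y^n|/n$ is a subgradient of the convex function $H_n/n$ at $\lambda$, so it converges to $h'(\lambda)$. For large $n$, therefore, at most $\lfloor h'(\lambda)\rfloor$ coordinates of $y^n$ equal $n$.

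Lower those coordinates to $n-1$. This does not increase $\Gamma$. Moreover, $\Gamma$ is *the same function for the boxes of sizes $2^n$ and $2^{n-1}$*. Hence $H_n\le H_{n-1}+\lambda\lfloor h'(\lambda)\rfloor$ for large $n$. Summing over $n$ yields
$$h(\lambda)\le\lambda\,\lfloor h'(\lambda)\rfloor .\tag{8}$$

If $\lambda<\sigma^2(k^-)$, then $h'(\lambda)=|\{\sigma^2\le\lambda\}|<k$. So (8) gives
$$k\lambda-\Phi(k)\le h(\lambda)\le(k-1)\lambda,$$
that is, $\lambda\le\Phi(k)$. Letting $\lambda\uparrow\sigma^2(k^-)$ through points of differentiability proves (6). ∎

In units of $\ln R$, the entropy is $\mathcal S=p-\beta p'=h(T^2)/T^2$. The heat capacity $\mathcal C=T\,d\mathcal S/dT$ satisfies $\mathcal S+\mathcal C/2=h'(T^2)$. Thus (8) says that, wherever $\mathcal C$ is defined,
$$[\mathcal S,\ \mathcal S+\mathcal C/2]\ \text{ contains an integer.}\tag{9}$$
We have just deduced (6) from (9). The converse follows from Theorem 2(b) and the argument above, so the two conditions are equivalent.

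**Corollary.** *Under the hypotheses of Theorem 2(a), the zero-temperature entropy $s_0$ is an integer. If $s_0<N$, there is $T_K>0$ such that $\mathcal S=s_0$ for $T\le T_K$, and $\mathcal C$ jumps by at least $2$ at $T_K$.*

*Proof.* We have $s_0=|\{\sigma=0\}|$. If $s_0<N$, let $k$ be the least integer with $\sigma(k^-)>0$. Then $\Phi(k-1)=0$, so (6) forces $\sigma$ to equal a constant $T_K>0$ on $(k-1,k)$. Hence $s_0=k-1$. The jump of $\mathcal C=2T^{-2}\int_{\{\sigma<T\}}\sigma^2$ at $T_K$ is $2|\{\sigma=T_K\}|\ge2$. ∎

### 3.3 The construction

*Proof of Theorem 2(b).* For $k=1,\dots,N$, let $\kappa_k$ be the measure on $[0,1)$ with $\kappa_k[0,\nu]=\sigma^2(k-1+\nu)$. Then
$$c_k:=\int\nu\,\kappa_k(d\nu)=\sigma^2(k^-)-\Phi(k)+\Phi(k-1).$$
So condition (6) says exactly that $c_k\le\Phi(k-1)$.

We build measures $\mu_k$ on $\{a\in[0,1]^k:\max_i a_i=1\}$, of total mass $\Phi(k)$, by induction.

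- If $\Phi(k-1)=0$, as for $k=1$, then $c_k=0$ and $\sigma$ is constant on $(k-1,k)$. Take $\mu_k=\Phi(k)\delta_{e_k}$.
- Otherwise put $\theta_k=c_k/\Phi(k-1)\in[0,1]$. Let $\mu_k$ be the image of $(1-\theta_k)\mu_{k-1}$ under $a\mapsto(a,0)$, plus the image of $\kappa_k\otimes\mu_{k-1}/\Phi(k-1)$ under $(\nu,a)\mapsto(\nu a,1)$.

In the second case the total mass is $\Phi(k-1)-c_k+\sigma^2(k^-)=\Phi(k)$, as required. Set $\mu=\mu_N$.

Let $\varphi_k$ correspond to $\mu_k$ as in (5), and write $y=(y',y_k)\in[0,1]^k$. In the second case, the identity $\max(b,y_k)=b+(y_k-b)_+$ gives
$$\begin{aligned}\varphi_k(y)&=\varphi_{k-1}(y')+\frac1{\Phi(k-1)}\iint\big(y_k-\nu M_a(y')\big)_+\,\kappa_k(d\nu)\,\mu_{k-1}(da)\\
&\ge\varphi_{k-1}(y')+\int(y_k-\nu)_+\,\kappa_k(d\nu)\\&=\varphi_{k-1}(y')+\Phi(k-1+y_k)-\Phi(k-1).\end{aligned}\tag{10}$$
Equality holds if $y_k=0$ or $y'=(1,\dots,1)$. In the first case, $\varphi_k(y)$ equals the last line for all $y$. Therefore
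$$\varphi(y)\ge\varphi_*(y):=\sum_{k=1}^N\int_0^{y_k}\sigma^2(k-1+u)\,du,\qquad\varphi(\hat y(s))=\Phi(s).\tag{11}$$

It follows that $\varphi(y)+\lambda(N-|y|)\ge\int_0^N\min(\sigma^2,\lambda)$ on $[0,1]^N$. Equality holds at $y=\hat y(s)$ with $s=|\{\sigma^2\le\lambda\}|$. By (5), $\Gamma(y)=n\varphi(y/n)+O(1)$, so $g_n$ converges to the function $g$ in (2). The Proposition and dominated convergence finish the proof. ∎

### 3.4 Non-monotone potentials on the line

The constraint (6) disappears if the structure function may oscillate.

**Theorem 4.** *For every profile $\sigma$ on $[0,1)$, there is a landscape on $\mathbb R$ with $\gamma(x)\le C\ln(2+|x|)$ such that, at every temperature:*

- *$p_R\to p_\sigma$;*
- *$\gamma(x-x')/(2\ln R)\to\Phi(\mathsf s)$ in law under $\mathbb E\langle\cdot\rangle$;*
- *these separations are asymptotically ultrametric.*

Appendix C gives the field and the proof. In particular, Theorem 1 fails for $N=1$, and monotonicity cannot be dropped from Theorem 2(a).

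### 3.5 Multifractal exponents

When $\gamma(x)\le C\ln(2+|x|)$, Gaussian concentration shows that $\ln Z_R/\ln R$ is self-averaging, with the normalization $V(0)=0$. If $p_R\to p$, the $q$-th powers of the Gibbs weights therefore sum to $R^{-N\tau_q+o(1)}$ in probability, where
$$\tau_q=\frac{q\,p(\beta)-p(|q|\beta)}{N}.$$

A distinctive finding of [4] is that $\tau_q$ can approach its linear asymptotes as a power of $|q|$, without reaching them. By the Corollary, this never happens for a fixed monotone landscape with a finite limiting free energy. There $p$ is affine for large $\beta$, so $\tau_q$ is exactly affine for large positive and for large negative $q$. By Theorem 1, the same holds for isotropic landscapes with $N\ge2$.

The effect does occur in Theorem 4. For $\sigma(s)=s^a$ with $a>0$, and $\beta\ge1$, formula (1) gives
$$p(\beta)=\frac{2\beta}{a+1}+\frac{2a^2}{(a+1)(2a+1)}\,\beta^{-1/a}.$$
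This produces the correction of order $|q|^{-1/a}$ predicted in [4].

## 4. Discussion and conclusion

### 4.1 Where the hierarchy lives

In [4] the hierarchy is visible in the Euclidean distance between two particles. In Theorem 3 the limit of $\ln(1+|x-x'|)/\ln R$ takes only the values $0$ and $1$, because $\sigma$ is constant on $[0,1)$. The intermediate levels are carried by the transverse coordinates. We do not know whether any fixed Gaussian landscape can have a limiting law of Euclidean distance exponents that charges $(0,1)$.

### 4.2 Final remarks

We have identified the two-particle overlap law and proved ultrametricity. We have not proved convergence of the Gibbs weights to a Ruelle cascade.

Outside the isotropic and monotone classes, Theorem 4 is an existence result only. It would be interesting to know which free energies other than GREMs can occur there.

## Appendix A: Free energy of a monotone landscape

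We prove the Proposition. Constants may depend on $N$, $\beta$ and $\gamma$. Fix an integer $K$. It suffices to show, for $n=Kb$ and $b\to\infty$, that
$$\limsup|p_{2^n}-\mathcal P[g_n]|\le CK^{-1/2}.$$
Indeed, $Z_{2^n}$ increases with $n$, while $0\le g_n\le C$ and $0\le(n+1)g_{n+1}-ng_n\le N\lambda$. The estimate therefore extends to all large $n$, and we can let $K\to\infty$.

**Averaging.** Let $B(y)=\prod_i\{0,\dots,2^{y_i}-1\}$. Let $\bar\Gamma(y)$ be the mean of $\gamma(x-x')/(2\ln2)$ over independent uniform points $x,x'\in B(y)$. For $j\in\{0,\dots,K\}^N$, write $j^-_i=(j_i-1)_+$.

In $B(bj)$, when $j_i\ge1$, the probability that $|x_i-x_i'|<2^{b(j_i-1)}$ is at most $2^{1-b}$. Since $\Gamma\le Cn$, monotonicity gives, for large $b$,
$$\Gamma(bj^-)-1\le\bar\Gamma(bj)\le\Gamma(bj).\tag{12}$$

Divide the binary digits of $x_i$ into $K$ blocks $(i,1),\dots,(i,K)$ of length $b$, starting from the least significant. Put $I(j)=\{(i,l):l\le j_i\}$.

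Expand $V$ on $\Lambda_{2^n}\simeq\{0,1\}^{Nn}$ in Walsh functions. Resample the digits in $I(j)$ of a uniform point. Half the mean square change of $V$ is the sum of the variances of those Walsh coefficients that involve a resampled digit. By stationarity of increments it also equals $2\ln2\,\bar\Gamma(bj)$. Hence
$$\bar\Gamma(bj)=\sum_{S:\,S\cap I(j)\ne\emptyset}w_S,\qquad w_S\ge0,$$
where $S$ runs over non-empty sets of blocks. We may assume that each $S$ is closed upwards in the index $l$, since this does not change which sets $I(j)$ it meets.

**Balancing.** Distribute each weight $w_S$ among the blocks of $S$, and let $bv_e$ be the total received by block $e$. Choose the distribution minimizing $\sum_ev_e^2$. Then $S$ gives weight only to those of its blocks at which $v$ is smallest. Consequently $v_{(i,l)}$ is non-decreasing in $l$, and each set $\{e:v_e\le\lambda\}$ has the form $I(j)$. Moreover,
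$$\bar\Gamma(bj)\ge b\sum_{e\in I(j)}v_e,\quad\text{with equality if }I(j)=\{e:v_e\le\lambda\}.\tag{13}$$
The inequality holds because weight received in $I(j)$ comes from sets meeting $I(j)$. Equality holds because a set meeting $\{v\le\lambda\}$ leaves all its weight there. Also $\sum_ev_e\le C_0K$ for a constant $C_0>0$.

By (13),
$$\hat g(\lambda):=\frac1K\sum_e\min(v_e,\lambda)=\frac1n\min_j\big[\bar\Gamma(bj)+\lambda(Nn-b|j|)\big].$$
Compare this with (3), using (12) with $y=bj^-$ in one direction and $j_i=\lfloor y_i/b\rfloor$ in the other. We get $|\hat g-g_n|\le\min\{C,\,N\lambda/K+1/n\}$, and so
$$|\mathcal P[\hat g]-\mathcal P[g_n]|\le CK^{-1/2}+o(1),\qquad\mathcal P[\hat g]=\frac1K\sum_e\psi(\beta\sqrt{v_e}).$$
It remains to compare $p_{2^n}$ with $\mathcal P[\hat g]$.

**Upper bound.** Let $\lambda_1<\dots<\lambda_L$ be the values taken by $v$, and write $I(j^l)=\{v\le\lambda_l\}$, with $j^0=0$. Apply Lemma 2 with the dyadic translates of $B(b(j^l)^-)$ as cells of level $l$, and with
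$$D_l=(\bar\Gamma(bj^l)+1)\ln2,\qquad m_l=\min(1,T/\sqrt{\lambda_l}),\qquad1\le l\le L.$$
This choice of $D_l$ is allowed by (12). We have $S_l-S_{l-1}\le b(|j^l|-|j^{l-1}|)\ln2$. By (13), these levels contribute at most $n\mathcal P[\hat g]\ln2+O(1)$.

Add the whole box as a final level, with $S_{L+1}-S_L=Nb\ln2$, $D_{L+1}=Cn$ and $m_{L+1}=\min(1,T/\sqrt{C_0K})\le m_L$. Its contribution is at most $CnK^{-1/2}$.

**Lower bound.** Keep only the points whose blocks, read as integers, are all even. For two such points, let $j_i$ be the highest block in which their $i$-th coordinates differ, with $j_i=0$ if there is none. Then $|x_i-x_i'|\ge2^{b(j_i-1)}$ when $j_i\ge1$. By (12) and (13),
$$\gamma(x-x')\ge2\ln2\;\bar\Gamma(bj^-)\ge2b\ln2\sum_i\sum_{l<j_i}v_{(i,l)} .$$
The right side dominates the structure function of a sum of independent REMs, one for each block $(i,l)$. That REM has $2^{b-1}$ states and variance $2b\,v_{(i,l-1)}\ln2$, where $v_{(i,0)}=0$. Lemma 1 and the bound $\psi(u)\le1+2u$ give
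$$p_{2^n}\ge\frac1K\sum_{i,l}\psi\big(\beta\sqrt{v_{(i,l-1)}}\big)-o(1)\ge\mathcal P[\hat g]-\frac{2\beta N\sqrt{C_0K}}K-o(1).\qquad∎$$

## Appendix B: The overlap distribution

A *hierarchy* assigns to each $R$ and $s\in[0,N]$ a partition of a box containing $\Lambda_R$, into cells of equal size $R^{s+o(1)}$. The partitions coarsen as $s$ increases, from singletons to the whole box.

Let $\Psi$ be non-decreasing and Lipschitz, with $\Psi(0)=0$. Write $\gamma\preceq\Psi$ if, for each $s$, we have $\gamma\le(2\Psi(s)+o(1))\ln R$ within the cells of level $s$. Apply Lemma 2 on a grid $(s_l)$ with $m_l=X(s_{l-1})$, and then refine the grid. This gives
$$\gamma\preceq\Psi\quad\Longrightarrow\quad\limsup_Rp_R\le\int_0^N\frac{ds}{X(s)}+\beta^2\int_0^NX\,d\Psi .\tag{14}$$
For $\Psi=\Phi$, the right side equals $p_\sigma$.

**Lemma 3.** *Suppose $p_R(\beta)\to p_\sigma(\beta)$. Let $\gamma=\gamma_1+\gamma_2$ be a sum of structure functions, which may depend on $R$. Suppose that $\gamma_1\preceq\Phi_1$ and $\gamma_2\preceq\Phi_2$ for the same hierarchy, with $\Phi_1+\Phi_2=\Phi$. Then*
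$$\frac{\mathbb E\langle\gamma_1(x-x')\rangle}{2\ln R}\to\int_0^N X\,d\Phi_1=\mathbb E\,\Phi_1(\mathsf s).$$

*Proof.* Take independent fields $V_1,V_2$ with these structure functions. Let $f_R(\varepsilon)$ be the free energy of $(1+\varepsilon)V_1+V_2$. It is convex in $\varepsilon$, and $f_R(0)\to p_\sigma$. By (14), for either sign of $\varepsilon$,
$$\limsup_R f_R(\varepsilon)\le p_\sigma+\beta^2(2\varepsilon+\varepsilon^2)\int X\,d\Phi_1 .$$
Convexity then forces $f_R'(0)\to2\beta^2\int X\,d\Phi_1$. Gaussian integration by parts gives $f_R'(0)=\beta^2\mathbb E\langle\gamma_1\rangle/\ln R$. ∎

*Proof of Theorem 3.* Use the hierarchy of dyadic rectangles with sides $2^{\lfloor n\hat y_i(s)\rfloor}$, where $n=\lceil\log_2R\rceil$. By (5) and (11), $\gamma\preceq\Phi$. Let $Y$ be a subsequential limit in law of $Y(x-x')$.

The hypotheses give $\kappa_k\{0\}>0$ for all $k$, and $0<\theta_k<1$ for $k\ge2$. Thus $\mu_k$ has an atom at each of $e_1,\dots,e_k$. In particular, $\gamma$ contains a term $w\ln(1+x_k^2)$ with $w>0$, for each $k$.

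For $u\in[0,1]$, take $\gamma_1=w\ln(1+x_k^2R^{-2u})$. The remainder $\gamma_2$ is a structure function, because
$$\ln\frac{1+z}{1+zR^{-2u}}=\int_0^\infty(1-e^{-tz})\big(e^{-t}-e^{-tR^{2u}}\big)\frac{dt}t$$
is a Bernstein function. Lemma 3 applies with $\Phi_1(s)=w(\hat y_k(s)-u)_+$ and yields
$$\mathbb E(Y_k-u)_+=\mathbb E(\hat y_k(\mathsf s)-u)_+ .$$
So each $Y_k$ has the law of $\hat y_k(\mathsf s)$. It follows that $\mathbb E\varphi_*(Y)=\mathbb E\Phi(\mathsf s)$.

Lemma 3 with $\gamma_1=\gamma$ gives $\mathbb E\varphi(Y)=\mathbb E\Phi(\mathsf s)$ as well. By (11), almost surely every inequality (10) is an equality at $Y$.

Suppose that $Y_k>0$ and $Y_i<1$ for some $i<k$. By its marginal law, $Y_k$ almost surely equals $1$ or lies in the support of $\kappa_k$. In either case, a set of $\nu>0$ of positive $\kappa_k$-measure satisfies $\nu Y_i<Y_k$. For these $\nu$ we have $(Y_k-\nu Y_i)_+>(Y_k-\nu)_+$. Since $\mu_{k-1}$ charges $e_i$, the inequality (10) is then strict, a contradiction.

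Hence $Y$ lies on the path $\hat y$, and its marginals identify its law as that of $\hat y(\mathsf s)$. The limit of $\gamma/(2\ln R)$ follows from (5) and (11).

Finally, for three particles,
$$Y_i(x-x'')\le\max\{Y_i(x-x'),Y_i(x'-x'')\}+\frac{\ln2}{\ln R}.$$
The path is totally ordered and $\varphi$ is monotone, so this gives ultrametricity in the limit. ∎

## Appendix C: A one-dimensional model for an arbitrary profile

We prove Theorem 4. The idea is to label blocks of digits by an equidistributed sequence. Every range of scales then contains degrees of freedom from all levels of the hierarchy.

**Definition.** For $j\ge1$, put $n_j=j(j+1)/2$ and $R_j=2^{n_j}$, with $R_0=1$. Let $u_j\in(0,1)$ be the fractional part of $j\sqrt2$. Define
$$\rho_j(x)=4^jj^{-4}\sin^2(\pi x/R_j),\qquad z_k=\sum_{j\ge k,\ u_j\ge u_k}\rho_j,$$
$$\gamma=2\ln2\sum_{k\ge1}k\,\sigma^2(u_k)\,\chi(z_k),\qquad\chi(z)=1-\tfrac12(e^{-z}+e^{-2z}).$$
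Each $\rho_j$ is the structure function of a single Fourier mode. The function $\chi$ is Bernstein, with $\chi(z)\le\min(1,2z)$. The series converge locally uniformly, so $\gamma$ defines a landscape.

By Weyl's theorem and summation by parts, the points $(n_k/n_J,u_k)$, $k\le J$, with weights $k/n_J$, become uniformly distributed in the unit square as $J\to\infty$.

Let $d_j(x)=\lfloor x/R_{j-1}\rfloor\bmod2^j$ be the $j$-th digit of $x$. Let $A_j$ be the set of multiples of $2j^3$ in $[0,2^{j-1}]$. Two estimates link digits to $\rho_j$.

- If $d_j(x)=d_j(x')$, then $x-x'$ is within $R_{j-1}$ of $R_j\mathbb Z$. Hence $\rho_j(x-x')\le\pi^2j^{-4}$.
- If $d_j(x)$ and $d_j(x')$ are distinct elements of $A_j$, that distance is at least $j^3R_{j-1}$. Hence $\rho_j(x-x')\ge4j^2$.

**Free energy.** Restrict $\Lambda_{R_J}$ to the points with $d_j\in A_j$ for all $j\le J$. Since $z_k\ge\rho_k$, the function $\gamma$ dominates the structure function of a sum of independent REMs. The $k$-th has $|A_k|=2^{k-O(\ln k)}$ states and variance $2k\,\sigma^2(u_k)\chi(4k^2)\ln2$. Lemma 1 and equidistribution give $\liminf p_R\ge p_\sigma$.

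For $R_{J-1}<R\le R_J$, let a cell of level $s$ consist of the points of $\Lambda_{R_J}$ sharing all digits $d_j$ with $u_j>s$. This is a hierarchy.

Within a cell, if $k>J$ or $u_k>s$, all digits entering $z_k$ agree, so $z_k\le Ck^{-3}$. These terms contribute $O(1)$ to $\gamma$ in total. In the other terms we use $\chi\le1$. Therefore $\gamma\preceq\Phi$, and (14) gives $p_R\to p_\sigma$. The same estimate with $s=1$, which also holds for real $x$, gives $\gamma(x)\le C\ln(2+|x|)$.

**Overlaps.** Take a rectangle $Q=(v,v']\times(u,u']$ in the unit square and $w\in\{1,2\}$. Let $\gamma_1$ be the part of $\gamma$ given by
$$\gamma_1=\ln2\sum_{(n_k/n_J,\,u_k)\in Q}k\,\sigma^2(u_k)\,(1-e^{-wz_k}).$$
The preceding estimate applies separately to $\gamma_1$ and $\gamma-\gamma_1$, with $d\Phi_1=\frac12(v'-v)\sigma^2\mathbf 1_{(u,u']}\,ds$. Lemma 3 gives
$$\frac1{n_J}\sum_{(n_k/n_J,\,u_k)\in Q}k\,\sigma^2(u_k)\,\mathbb E\langle1-e^{-wz_k}\rangle\to(v'-v)\int_u^{u'}\sigma^2X\,ds.\tag{15}$$

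For $0<v,u<1$, define
$$\zeta_{v,u}=\sum_{j:\ n_j>vn_J,\ u_j>u}\rho_j(x-x').$$
We have $z_k\le\zeta_{v,u}$ when $n_k>vn_J$ and $u_k>u$. We have $z_k\ge\zeta_{v,u}$ when $n_k\le vn_J$ and $u_k\le u$.

Let $u$ be a continuity point of $\sigma$ with $\sigma(u)>0$. Applying (15) to small rectangles on these two sides of $(v,u)$ gives
$$\mathbb E\langle1-e^{-w\zeta_{v,u}}\rangle\to X(u)\qquad\text{for both }w=1\text{ and }w=2 .$$
Subtracting, $\mathbb E\langle e^{-\zeta}-e^{-2\zeta}\rangle\to0$. Thus $\zeta_{v,u}$ converges in law on $[0,\infty]$ to a variable equal to $\infty$ with probability $X(u)$, and to $0$ otherwise.

The variables $\zeta_{v,u}$ decrease in both indices, and the limiting probability does not depend on $v$. On any finite grid of such points, their joint limit is therefore
$$\zeta_{v,u}=\infty\ \text{ if }u<\mathsf s,\qquad\zeta_{v,u}=0\ \text{ otherwise},$$
with a single Parisi separation $\mathsf s$.

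Now bound each $z_k$ between its neighbouring grid values. Some grid cells are left undetermined: those along the boundary of the square, along the edge of $\{\sigma=0\}$, and along the line $u=\mathsf s$. Their total weight is at most a constant times the mesh. Refining the grid gives
$$\frac{\gamma(x-x')}{2\ln R}\to\int_0^{\mathsf s}\sigma^2=\Phi(\mathsf s)\qquad\text{in law}.$$

Finally, $\sqrt{\zeta_{v,u}}$ is a pseudometric. If it tends to $0$ on two sides of a triangle, it does so on the third. Hence the limiting separations are ultrametric. ∎
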